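# Exact Individual and Near-Optimal Joint Content Placement for Mobile Device-to-Device Caching with Poisson Neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the mobile device-to-device (D2D) caching model of Song and Choi, a user collects coded packets from a Poisson number of neighbors whose rates fall as more of them transmit. For one user with given neighbor statistics, they obtained a constant-factor greedy guarantee and a closed form for a high-mobility relaxation. We solve that problem exactly at every mobility level. We then optimize all users jointly, over the law from which they independently draw their caches, under a hard memory limit at each device. The joint objective need not be monotone or submodular. Nevertheless, for every nonincreasing rate function, a fraction $1-\epsilon$ of the maximum offloaded traffic is attained in time $2^{\mathrm{poly}(1/\epsilon)}$ times a fixed polynomial in the numbers of contents and packets and the mean number of neighbors. For this class of rate functions, time polynomial in $1/\epsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and so is a polynomial-factor approximation of the remaining base station load. For orthogonal access, a water-filling policy loses a fraction of the offloaded traffic that is at most inversely proportional to the number of packets per content, uniformly in the departure rate.

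**Index Terms**

Mobility, D2D caching, Joint content placement, MDS codes, Approximation scheme, NP-hardness

## I. Introduction

Caching at mobile devices lets nearby users serve requests that would otherwise reach a base station (BS). Its benefit depends on what the devices store, and also on how much they can transmit before they move apart. For whole contents and randomly located caches, optimal placement probabilities were found in [2], [3]. For coded contents, placements that are identical at all caches were optimized in [3], [4]. Code rates for mobile devices were optimized in [5] under an average memory constraint, with a heuristic for the hard constraint. When pairwise contact rates are given, a greedy algorithm achieves half of the optimal offloading ratio [6]. In a related model, the joint problem is NP-hard, while the cache of one user can be optimized by dynamic programming [7].

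Song and Choi [1] modeled both the number of neighbors and their length of stay, and let the rate of each link depend on the number of transmitters. They reduced the placement of a typical user to monotone submodular maximization, which gives a constant-factor guarantee. For high mobility, they also derived a closed form after applying Jensen's inequality and dropping integrality.

However, these results take the neighbors' caches as given, and joint optimization is set aside in [1] as too complex. The omission matters, because a stored packet serves its owner's neighbors as well as its owner. The joint problem is also of a different kind. A user who stores a content slows down the other holders of that content, so the monotonicity and submodularity used in [1], [6] fail. Randomization becomes useful, and the random pieces of different contents must then fit together in every device. To our knowledge, no approximation scheme was known for this problem.

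This paper treats both problems in the model of [1]. With $L$ packets per content and $\Lambda$ neighbors on average, the contributions are the following.

- The individual problem is solved by a threshold rule at every mobility level, and the greedy algorithm of [1] is exact (Theorem 1). This step is elementary. Even exact individual optimization can lose a factor $1+\Lambda$ in offloaded traffic (Proposition 1).
- For orthogonal access, an explicit joint policy achieves a fraction $1-\Lambda/K$ of the maximum offloaded traffic, where $K\ge1$ is the number of packets that the channel carries during one stay (Theorem 2).
- Our main result is an efficient polynomial-time approximation scheme for the offloaded traffic in the joint problem (Theorem 3). It holds for any popularity distribution and any nonincreasing rate function, including both access schemes of [1]. No device exceeds its memory.
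- Over the same class of rate functions, the scheme cannot be made fully polynomial or turned into a multiplicative guarantee on the BS load, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4). The reduction uses orthogonal access with a restricted set of burst lengths. We do not prove hardness for the two particular rate functions of [1].

Sections II and III give the model and the two problems. Section IV treats individual placement, Section V joint placement, and Section VI hardness. Section VII concludes, and the longer proofs are in the appendices.

## II. System Model

We use the model of [1], with a general popularity distribution and a general rate function.

### *A. D2D Caching*

There are $F$ contents, requested with probabilities $f_1\ge\dots\ge f_F>0$. Each content is encoded by a maximum distance separable (MDS) code and is recovered from any $L$ packets. Packets held by different users are distinct. A device holds at most $M$ packets, where $1\le M\le FL$, so the set of placements is

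$$\mathcal C=\Big\{c\in\{0,\dots,L\}^F:\ \sum_i c_i\le M\Big\}.$$

We call $c_i$ the *count* of content $i$.

### *B. D2D Communication*

Every neighbor with a positive count of the requested content transmits. When there are $u$ transmitters, each can deliver up to $B(u)$ packets. We assume only that $B$ is a nonincreasing function from the positive integers to the nonnegative integers.

In [1], $B(u)=\lfloor LR(u)/\mu\rfloor$, where $1/\mu$ is the mean length of stay. Let $P_u$ be the success probability of a packet with $u$ transmitters and SINR threshold $\tau$. Non-orthogonal access has $R(u)=P_u\log(1+\tau)$, which is nonincreasing by [1, Lemma 1]. Orthogonal access has $R(u)=r/u$ with $r=P_1\log(1+\tau)$, that is,

$$B(u)=\lfloor K/u\rfloor,\qquad K=\lfloor Lr/\mu\rfloor. \tag{1}$$

### *C. User Mobility*

Users enter the communication range at rate $\lambda$, and each has enough energy to transmit with probability $\eta$. The number $N$ of available neighbors is Poisson with mean $\Lambda=\eta\lambda/\mu$. Their placements are independent and identically distributed, and independent of $N$.

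## III. Problem Formulation

Fix a content. Let $C_0$ be its count at the requesting user, and let $C_1,\dots,C_N$ be the neighbors' counts, of which $U$ are positive. The neighbors deliver $X$ packets and the BS is spared $\phi$ packets, where

$$X=\sum_{k\ge1:\,C_k>0}\min\{C_k,B(U)\},\qquad \phi(C_0,\dots,C_N)=\min\{L,\,C_0+X\}. \tag{2}$$

In the individual problem of [1], the neighbors' counts of content $i$ have a given law $p_i$. Writing $X_i$ for the resulting variable in (2), the problem is

$$\mathbf{P1}:\quad \min_{c\in\mathcal C}\ \sum_i f_i\,\mathbb E\,(L-c_i-X_i)^+ .$$

For the joint problem, a *policy* is any probability law $\pi$ on $\mathcal C$, from which all users draw independently. It describes the composition of the large population from which the requester and its neighbors are sampled. Let $\pi_i$ be the law of the count of content $i$, and let $G(p)=\mathbb E\phi$ when $C_0,C_1,\dots$ are independent with law $p$. The offloaded traffic and the average BS load are

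$$V(\pi)=\sum_i f_i\,G(\pi_i),\qquad D(\pi)=L-V(\pi).$$

The joint problem is

$$\mathbf{P2}:\quad V^*=\max_\pi V(\pi),\qquad D^*=L-V^*.$$

Submodular methods do not apply directly to **P2**. For example, take (1) with $K=1$ and $C_0=0$. As three neighbors acquire one packet in turn, $\phi$ changes by $+1$, $-1$ and $0$.

Running times are measured in terms of $n=FL\lceil1+\Lambda\rceil$. We suppress polynomial factors in the bit lengths of the rational inputs, and assume that the values of $B$ are available on request. Both objectives can be evaluated without enumerating the neighbors' placements.

***Lemma 1:*** If the neighbors' counts have law $p$, then

$$\mathbb E z^X=e^{-\Lambda(1-p(0))}\Bigg[1+\sum_{u\ge1}\frac{\Lambda^u}{u!}\Big(\sum_{c=1}^L p(c)z^{\min\{c,B(u)\}}\Big)^u\Bigg].$$

The probabilities $\mathbb P[X=x]$ for $x<L$, and the value $G(p)$, can be computed within $2^{-t}$ in time polynomial in $n$ and $t$.

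*Proof:* The variable $U$ is Poisson with mean $\Lambda(1-p(0))$. Given $U$, the positive counts are independent, with law $p$ conditioned on being positive. This gives the formula. To evaluate it, truncate at $u=O(\Lambda+t+\log L)$ and multiply polynomials modulo $z^L$. □

## IV. Individual Content Placement

The $l$-th packet of content $i$ in a user's own memory is useful exactly when the neighbors deliver at most $L-l$ packets. Accordingly, define

$$a_{i,l}=f_i\,\mathbb P[X_i\le L-l],\qquad 1\le i\le F,\quad 1\le l\le L.$$

*Theorem 1:* Let $\theta$ be the $M$-th largest of the numbers $a_{i,l}$. A placement with $\sum_i c_i=M$ is optimal for **P1** if and only if

$$|\{l:a_{i,l}>\theta\}|\ \le\ c_i\ \le\ |\{l:a_{i,l}\ge\theta\}|\qquad\text{for all } i. \tag{3}$$

Adding a packet of largest marginal gain $M$ times produces such a placement.

*Proof:* Since $(L-c_i-X_i)^+$ counts the integers $l$ with $c_i<l\le L-X_i$, the load is $\sum_i\sum_{l>c_i}a_{i,l}$. A placement thus removes at most $M$ nonnegative terms from $\sum_{i,l}a_{i,l}$, and at best it removes the $M$ largest. For a full memory, this is condition (3). Each sequence $a_{i,1},\dots,a_{i,L}$ is nonincreasing, so every greedy step removes a largest remaining term. □

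This is the classical marginal allocation argument [8]; see [9] for a related exact placement in small cells. Theorem 1 replaces both the approximation guarantee and the relaxed closed forms of [1]. Those closed forms arise when $X_i$ is replaced by its mean $\nu$, and they store $L-\nu$ packets of each popular content. The exact solution depends on quantiles instead, which can change its structure at high mobility.

*Corollary 1:* Let $M=kL$ with an integer $k<F$. If $\eta\lambda/\mu<\ln(f_k/f_{k+1})$, the unique optimum of **P1** stores the $k$ most popular contents in full.

*Proof:* For $i\le k<j$ and all $l,l'$, we have $a_{i,l}\ge f_k\mathbb P[N=0]>f_{k+1}\ge a_{j,l'}$. □

The next proposition measures what is lost when each user solves only its own problem.

*Proposition 1:* If every placement in the support of $\pi$ solves **P1** with $p_i=\pi_i$, then $V(\pi)\ge V^*/(1+\Lambda)$. Conversely, for each $\Lambda>0$ there is a sequence of instances with orthogonal access and Zipf popularity in which every policy supported on solutions of **P1**, for any assumed laws $p_i$, has $V(\pi)\le(1+o(1))V^*/(1+\Lambda)$.

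*Proof:* See Appendix A. □

## V. Joint Content Placement

Two properties of $\phi$ take the place of submodularity. The first is a form of fractional subadditivity, as used in welfare maximization [10].

***Lemma 2:*** Suppose that the counts are randomly reduced to $C_k'\le C_k$, possibly with correlation across users, and that $\mathbb E[C_k'\mid N,C_0,\dots,C_N]\ge\alpha C_k$ for all $k$. Then $\mathbb E\phi(C_0',\dots,C_N')\ge\alpha\,\mathbb E\phi(C_0,\dots,C_N)$.

*Proof:* Given the original counts, write $\phi=\sum_k y_k$ with $0\le y_k\le C_k$, and with $y_k\le B(U)$ for each transmitter. Put $y_k'=y_kC_k'/C_k$, where $0/0=0$. Then $y_k'\le C_k'$ and $\sum_k y_k'\le L$. Since $U'\le U$, each remaining transmitter has $y_k'\le B(U)\le B(U')$. Hence the new value of $\phi$ is at least $\sum_k y_k'$. Take expectations. □

For $x\ge0$, let $\langle x\rangle$ be the law on $\{\lfloor x\rfloor,\lceil x\rceil\}$ with mean $x$.

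***Lemma 3:*** Let $p$ be a mixture of $\langle0\rangle$ and laws $q_j$ on $\{1,\dots,L\}$ with means $s_j$. Replacing each $q_j$ by $\langle s_j\rangle$ does not decrease $G(p)$.

*Proof:* While one count varies in $\{1,\dots,L\}$, the number $U$ is constant, so $\phi$ is concave in that count. Apply Jensen's inequality to its piecewise linear interpolation. Conditioned on $N$, make the replacement for one user at a time. □

*1) Orthogonal Multiple Access:* Assume (1) with $K\ge1$. (If $K=0$, no D2D delivery occurs, and storing the most popular contents is optimal.) For noninteger $x\in(0,L)$, let $C_0,C_1,\dots$ be independent with law $\langle x\rangle$, put $Y=C_1+\dots+C_N$, and define

$$\chi(x)=\mathbb P\big[\lfloor x\rfloor+\min\{K,Y\}<L\big]+\Lambda\,\mathbb P\big[\lfloor x\rfloor+Y<\min\{K,L-C_0\}\big]. \tag{4}$$

The first term measures the value of a further packet to its owner. The second measures its value to the owner's neighbors, which **P1** omits.

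*Theorem 2:* The function $\chi$ is nonincreasing. Choose a level $\theta\ge0$ and numbers $x_i\in[0,L]$ with sum $M$ such that $f_i\chi\ge\theta$ on $(0,x_i)$ and $f_i\chi\le\theta$ on $(x_i,L)$. Let each user draw its own $\Theta$ uniformly from $[0,1)$ and store

$$c_i=\lfloor \Theta+x_1+\dots+x_i\rfloor-\lfloor \Theta+x_1+\dots+x_{i-1}\rfloor \tag{5}$$

packets of content $i$. This policy $\pi$ stores exactly $M$ packets, and

$$V(\pi)\ge\Big(1-\frac\Lambda K\Big)V^*\ge\Big(1-\frac{2\eta\lambda}{Lr}\Big)V^*. \tag{6}$$

*Proof:* See Appendix B. □

Rule (5) is systematic sampling [11], which was used for whole contents in [2]. The last bound in (6) does not involve $\mu$, and its factor tends to one as contents are divided into more packets.

*2) General Multiple Access:* For non-orthogonal access, or when $\Lambda$ is comparable to $K$, spreading a content over many users can be harmful. One must then decide both how many users hold each content and how much they hold. We reduce this to a knapsack problem whose dimension depends only on the accuracy. The reduction borrows the separation of large and small items from bin packing [12], and random grouping from color coding [13].

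Fix $\epsilon\in(0,1)$ and put

$$\kappa=\lceil10/\epsilon\rceil,\quad \delta=1/\kappa,\quad H=\kappa^3,\quad d=2\kappa^7,\quad J=(\kappa+1)(d+1),\quad \xi=\delta/(2n).$$

The contents will be divided into $H$ groups. We first describe how a device divides its memory among the groups.

- A *state* $\sigma$ consists of a mode, *exclusive* or *shared*, and a budget $\beta_\sigma\in\{jM/\kappa^4:j=1,\dots,\kappa^4\}$. A *cell* is a pair $(h,\sigma)$ of a group and a state. There are $d$ cells.
- A *layout* assigns a state to each group, with total budget at most $(1+\delta)M$.
- A *template* is a list of $J$ layouts. We write $w_{h\sigma}$ for the fraction of them that put group $h$ in state $\sigma$.

Next we describe how the contents use these budgets.

- A *recipe* for $\sigma$ is a law on $\{0,\dots,L\}$. If $\sigma$ is exclusive, its support must lie in $[0,\beta_\sigma]$, and its *usage* is the probability of a positive count. If $\sigma$ is shared, its support must lie in $[0,\delta^2M]$, and its usage is its mean divided by $\beta_\sigma$.
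- A *plan* consists of a template and, for each content $i$, a group $h(i)$ and a recipe $q_{i\sigma}$ for every state. Its *value* is
$$W=\sum_i f_i\,G\Big(\sum_\sigma w_{h(i)\sigma}\,q_{i\sigma}\Big).$$
Its *congestion* is the maximum, over cells $(h,\sigma)$, of the total usage of the recipes $q_{i\sigma}$ with $h(i)=h$.
- In a *grid plan*, each recipe has at most two positive atoms. Each of these lies at a point $\lceil(1+\delta)^j\rceil$ and has a mass $(1+\delta)^{-j'}\ge\xi$, for integers $j,j'\ge0$.

The following three propositions show that a good grid plan exists, can be found, and can be implemented.

*Proposition 2:* Some grid plan has congestion at most $1$ and value at least $(1-5\delta)V^*$.

*Proof:* See Appendix C. □

*Proposition 3:* A grid plan of congestion at most $1+\delta$ and value at least $(1-6\delta)V^*$ can be found deterministically in time $2^{O(\kappa^{11}\log\kappa)}n^{O(1)}$.

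*Proof:* See Appendix D. □

**Algorithm 1** Placement at one user, given a plan of congestion at most $1+\delta$

1. Divide the masses of all positive counts in all recipes by $1+\delta$, moving the remainder to zero.
2. Draw a layout uniformly from the template. Fill the groups independently, using the recipes for their states.
3. In an exclusive group, select at most one pair $(i,c)$ with $c>0$, each with probability $q_{i\sigma}(c)$, and take $c$ packets of content $i$.
4. In a shared group, draw the count of each content $i$ independently from $q_{i\sigma}$.
5. If more than $M$ packets were taken, keep a uniformly random subset of $M$ of them.

*Proposition 4:* For a plan of value $W$ and congestion at most $1+\delta$, Algorithm 1 defines a policy with $V(\pi)\ge(1-4\delta)W$.

*Proof:* See Appendix E. □

*Theorem 3:* For every popularity distribution, every $\Lambda$, every nonincreasing $B$ and every $\epsilon\in(0,1)$, a sampler for a policy $\pi$ with

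$$V(\pi)\ge(1-\epsilon)V^*,\qquad\text{equivalently}\qquad D(\pi)\le D^*+\epsilon(L-D^*),$$

can be computed deterministically in time $2^{O(\epsilon^{-11}\log(2/\epsilon))}n^{O(1)}$. The exponent of $n$ does not depend on $\epsilon$, and every sampled placement has at most $M$ packets.

*Proof:* Combine Propositions 3 and 4, and use $(1-4\delta)(1-6\delta)\ge1-10\delta\ge1-\epsilon$. □

The dependence on $\epsilon$ is too large for direct implementation. The next section shows that it cannot be expected to be polynomial.

## VI. Hardness of Joint Placement

Consider orthogonal access in which the burst length allotted to a link must belong to a given set $\mathcal B$ of positive integers:

$$B(u)=\max\{b\in\mathcal B\cup\{0\}:\ ub\le K\}. \tag{7}$$

This function is nonincreasing, and $\mathcal B=\{1,\dots,K\}$ gives (1). The reduction in [7] encodes a formula in the contact rates of individual users. Here all users are alike, so the hardness must come from fitting pieces into the memory.

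*Theorem 4:* Consider instances of **P2** with equally popular contents, with $B$ given by (7), and with $L$, $M$, $K$ and $\Lambda$ bounded by a fixed polynomial in $F$. It is NP-hard to distinguish $D^*\le2^{-F}$ from $D^*>1$.

Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, policies for these instances cannot be constructed and sampled with either of the following guarantees:

1. $V(\pi)\ge(1-\epsilon)V^*$, in time polynomial in $n$ and $1/\epsilon$;
2. $D(\pi)\le2^{F-1}D^*$, in time polynomial in $n$.

*Proof:* See Appendix F. □

## VII. Conclusion

We solved the individual placement problem of [1] exactly and showed that individual optimization can lose a factor $1+\Lambda$ in offloaded traffic. For the joint problem with a general nonincreasing rate function, the offloaded traffic admits an efficient approximation scheme, but no fully polynomial one unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under orthogonal access, water-filling achieves the fraction $1-\Lambda/K$. Whether the two specific rate functions of [1] admit a fully polynomial scheme remains open.

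## Appendix A

### Proof of Proposition 1

Let $V_0=\max_{c\in\mathcal C}\sum_i f_ic_i$. Since $\phi\le C_0+\dots+C_N$, we have $V^*\le(1+\Lambda)V_0$. Since $\phi\ge C_0$, a solution of **P1** offloads at least $V_0$ packets on average, whatever the neighbors store. Averaging over the support of $\pi$ gives $V(\pi)\ge V_0$, which proves the first claim.

For the second, take $F=M=L=K^2$ and $f_i\propto i^{-1/L}$. Let $K\to\infty$, with $\mu=Kr$ and with $\lambda$ chosen to keep $\Lambda$ fixed. Then $Lf_1\to1$.

Because $X_1\le K$, we have $a_{1,l}=f_1>f_2$ for $l\le L-K$. Every solution of **P1** therefore has $c_1\ge L-K$, leaving at most $K$ packets for the other contents. Thus

$$V(\pi)\le f_1L+f_1(1+\Lambda)K\to1.$$

In contrast, storing one packet of every content at every user offloads $1+\mathbb E[N\mathbf 1\{N\le K\}]\to1+\Lambda$.

## Appendix B

### Proof of Theorem 2

Let $\psi=\min\{L,\,C_0+\min\{K,Y\}\}$, where $Y=C_1+\dots+C_N$, and let $g(x)=\mathbb E\psi$ when all counts have law $\langle x\rangle$.

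*Upper bound.* By (1), $\phi\le\psi$. The function $\psi$ is concave in each count on all of $\{0,\dots,L\}$. The argument of Lemma 3 therefore gives $G(p)\le g(x)$ whenever $p$ has mean $x$. The mean counts of a policy sum to at most $M$, so

$$V^*\le\max\Big\{\sum_i f_ig(y_i):\ 0\le y_i\le L,\ \sum_i y_i\le M\Big\}. \tag{B.1}$$

Let $j<x<j+1$ with $j$ an integer. Given $N$, the derivative of $\mathbb E\psi$ is the sum, over users, of the expected increase when that user's count rises from $j$ to $j+1$. It is bounded by $N+1$, so we may average over $N$.

The requester contributes the first term of (4). For a neighbor, the increase is $\mathbf 1\{j+Y'<\min\{K,L-C_0\}\}$, where $Y'$ is the total count of the other neighbors. The identity $\ell\,\mathbb P[N=\ell]=\Lambda\,\mathbb P[N=\ell-1]$ turns the sum of these contributions into the second term of (4). Hence $g'=\chi$ away from the integers.

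Under the coupling $C_k=\lfloor x+\Theta_k\rfloor$ with independent uniform $\Theta_k$, both events in (4) shrink as $x$ grows. Thus $\chi$ is nonincreasing, and the continuous function $g$ is nondecreasing and concave. The conditions on $\theta$ and $x_i$ in the theorem are the optimality conditions for (B.1). They can therefore be met, and $V^*\le\sum_i f_ig(x_i)$.

*Lower bound.* The counts in (5) have laws $\langle x_i\rangle$, and their sum telescopes to $M$. It remains to compare $G(\langle x\rangle)$ with $g(x)$.

Suppose that all counts lie in $\{j,j+1\}$ and $U\ge1$. If $B(U)\ge j+1$, then $X=Y$. Otherwise, $X=UB(U)\ge K-(U-1)$. In both cases, and also when $U=0$,

$$\phi\ge\Big(1-\frac{(N-1)^+}{K}\Big)\psi .$$

Put $\psi_\ell=\mathbb E[\psi\mid N=\ell]$. Since $\psi$ is nonnegative and concave in $Y$, reducing $Y>0$ to $Y'$ retains at least a fraction $Y'/Y$ of it. Deleting one of $\ell$ neighbors at random therefore shows that $\psi_{\ell-1}\ge\frac{\ell-1}{\ell}\psi_\ell$. Consequently,

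$$\mathbb E[(N-1)^+\psi]\le\sum_{\ell\ge1}\ell\,\mathbb P[N=\ell]\,\psi_{\ell-1}=\Lambda g(x).$$

Hence $G(\langle x\rangle)\ge(1-\Lambda/K)g(x)$. This proves the first inequality in (6), which is trivial if $\Lambda>K$. The second follows from $K\ge Lr/(2\mu)$.

## Appendix C

### Proof of Proposition 2

Storing one packet of content 1 at every user shows that

$$V^*\ge f_1\ge1/F. \tag{C.1}$$

We transform an optimal policy in four steps.

*1) Grouping.* Call a count *large* if it exceeds $\delta^2M$. A placement has fewer than $\kappa^2$ large counts. Assign the contents to the $H$ groups independently and uniformly, using the same assignment for all users. Each user deletes content $i$ if its original placement has a large count of another content in the group of $i$.

Given all original placements, each deletion has probability at most $\kappa^2/H=\delta$. By Lemma 2, the offloaded traffic, averaged over assignments, is at least $(1-\delta)V^*$. Fix an assignment $h(\cdot)$ that achieves this. In each group, a user now holds either one large count and nothing else, or no large count.

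*2) States and recipes.* Call the group exclusive for that user in the first case, and shared in the second. Its budget is the least positive multiple of $M/\kappa^4$ that covers the packets held in the group. The budgets sum to at most $M+HM/\kappa^4=(1+\delta)M$, so each placement determines a layout.

Let $w^*_{h\sigma}$ be the probability that group $h$ is in state $\sigma$. Let $q_{i\sigma}$ be the law of the count of $i$, given that group $h(i)$ is in state $\sigma$. If that event has probability zero, take $q_{i\sigma}=\langle0\rangle$. These laws are recipes, and the count of $i$ has law $\sum_\sigma w^*_{h(i)\sigma}q_{i\sigma}$.

The total usage of each cell is at most one. Indeed, an exclusive group holds only one content, and a shared group holds at most $\beta_\sigma$ packets.

Replace the positive part of each recipe by the law on two consecutive integers with the same mass and mean. The support restrictions and the usages are preserved, and by Lemma 3 no value of $G$ decreases.

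*3) The template.* The vector $w^*\in\mathbb R^d$ lies in the convex hull of the indicator vectors of layouts. By Carathéodory's theorem, it is a convex combination of at most $d+1$ of them, with weights $\alpha_j$. Take $\lceil\kappa(d+1)\alpha_j\rceil$ copies of the $j$-th layout. This gives at most $J$ layouts, and we pad the list arbitrarily to length $J$. Then

$$w_{h\sigma}\ge\frac{\kappa}{\kappa+1}\,w^*_{h\sigma}\ge(1-\delta)\,w^*_{h\sigma}.$$

Whenever $w^*_{h(i)\sigma}>0$, multiply the masses of the positive counts in $q_{i\sigma}$ by $(1-\delta)w^*_{h(i)\sigma}/w_{h(i)\sigma}\le1$, moving the remainder to zero. The resulting plan has congestion at most one. The law of each count is the previous law with every positive atom multiplied by $1-\delta$. By Lemma 2, the value is at least $(1-\delta)^2V^*$.

*4) The grid.* Move each positive atom $c$ to $\lceil(1+\delta)^j\rceil$, where $(1+\delta)^j\le c<(1+\delta)^{j+1}$, merging atoms that coincide. Then round each of their masses down to a power of $1+\delta$. By Lemma 2, each operation retains a fraction $1-\delta$ of the value.

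Finally, move the positive atoms of mass below $\xi$ to zero. This changes the law of each count by at most $2\xi$ in total variation. Coupling the $N+1$ users shows that $G$ changes by at most $2\xi(1+\Lambda)L\le\delta/F$.

No usage has increased. By (C.1), the final value is at least $((1-\delta)^4-\delta)V^*\ge(1-5\delta)V^*$.

## Appendix D

### Proof of Proposition 3

Enumerate all templates. There are at most $(2\kappa^4)^{HJ}=2^{O(\kappa^{11}\log\kappa)}$ of them. Fix one, and put $\Gamma=\kappa\ln(\kappa n)$.

An *option* for a content consists of a group and a grid recipe for each state. There are $\Gamma^{O(\kappa^4)}$ options. Each has a usage vector in $\mathbb R^d$ whose nonzero entries are at least $\xi/M$. By Lemma 1, we compute $G$ for every option within $\delta/(2F)$. The computed value of every plan then has error at most $\delta/(2F)$.

We select one option per content by dynamic programming with rounded states. Place the contents at the leaves of a binary tree of depth $t=\lceil\log_2F\rceil$, and put $\rho=1+\delta/(2t+2)$. The *label* of an option is its usage vector, with nonzero entries rounded up to integer powers of $\rho$. The label of a selection at an internal node is the sum of the labels at its children, rounded up in the same way. Coordinatewise, a label lies between the true usage and $\rho^{t+1}\le1+\delta$ times the true usage.

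Proceed from the leaves to the root, combining all pairs of selections retained at the children. Discard labels with an entry above $1+\delta$, and retain one selection of largest computed value for each other label. Every plan retained at the root has congestion at most $1+\delta$.

Consider the plan of Proposition 2 and its template. None of its labels is discarded. A label depends only on the labels at the children, so by induction each node retains a selection with the same label as that plan and at least the same computed value. The best computed plan over all templates therefore has true value at least

$$(1-5\delta)V^*-\delta/F\ge(1-6\delta)V^*.$$

Each coordinate of a retained label takes $O(\Gamma^2)$ values, so one template requires time $\Gamma^{O(\kappa^7)}n^{O(1)}$. The inequality $(\ln y)^a\le a^ay$, valid for $y\ge1$ and positive integers $a$, gives $\Gamma^{O(\kappa^7)}\le2^{O(\kappa^7\log\kappa)}n$. The stated running time follows.

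## Appendix E

### Proof of Proposition 4

After Step 1, every cell has total usage at most one, so Step 3 is well defined. Let $Y_i$ be the count of content $i$ before Step 5. Its law is the one specified by the plan, with the positive atoms divided by $1+\delta$. By Lemma 2, these laws have value at least $(1-\delta)W$.

Let $S=\sum_jY_j$. Fix $i$, and condition on the layout and on $Y_i$. Let $Z$ be the total count of the contents other than $i$ in shared groups. Its summands remain independent and lie in $[0,\delta^2M]$, and $\mathbb EZ$ is at most the total budget of the shared groups. Thus $\operatorname{Var}Z\le\delta^2(1+\delta)M^2$, and

$$\mathbb E(Z-\mathbb EZ)^+=\tfrac12\mathbb E|Z-\mathbb EZ|\le\delta M.$$

Exclusive groups never exceed their budgets, and $Y_i\le\delta^2M$ if the group of $i$ is shared. Hence

$$S\le(1+\delta)M+\delta^2M+(Z-\mathbb EZ).$$

It follows that $\mathbb E[(S-M)^+\mid Y_i]\le3\delta M$.

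Step 5 keeps each packet with probability $\min\{1,M/S\}\ge1-(S-M)^+/M$. The final count $Y_i'$ therefore satisfies $\mathbb E[Y_i'\mid Y_i]\ge(1-3\delta)Y_i$. Users act independently, so Lemma 2 gives $V(\pi)\ge(1-3\delta)(1-\delta)W\ge(1-4\delta)W$.

## Appendix F

### Proof of Theorem 4

*1) A parity problem.* Three-dimensional matching is NP-complete [14]. Duplicate its third coordinate, and add an isolated quadruple if necessary. We obtain an equivalent perfect matching problem for quadruples on four classes of the same odd size $t$. We express it through parities, in the spirit of [15].

Split the $4t$ elements into $2t$ pairs, and introduce $2t$ link vertices in cyclic order. The $j$-th *chain edge* consists of the $j$-th pair and links $j$ and $j+1$. The quadruples and chain edges form a 4-uniform hypergraph $\mathcal E$ on the vertices $1,\dots,6t$. Put $m=3t$.

We claim that a perfect matching exists if and only if there are nonnegative integer edge weights $z_e$, with sum $m$, for which every vertex has even weighted degree.

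A perfect matching together with all chain edges provides such weights. Conversely, given such weights, the links force all chain weights to have the same parity. If they were even, summing degrees over the first class would show that the total quadruple weight is even. The total weight would then be even, whereas $m$ is odd. So the chain weights are odd, and the quadruples have total weight at most $t$. Every element has odd weighted degree in the quadruples, so they form a perfect matching.

*2) Burst lengths.* Put $Q=25(6t)^{24}$ and $s_v=\sum_{j=0}^{24}v^jQ^j$. The sum of $s_v$ over a multiset of at most 24 vertices determines that multiset. Indeed, its base-$Q$ digits are the cardinality and the first 24 power sums, and Newton's identities apply. With $\Omega=1000\max_vs_v$, define

$$b_v=\Omega+40s_v+1,\qquad b_e=\Omega-20\sum_{v\in e}s_v,\qquad b_e'=b_e+2,\qquad M=6\Omega+6.$$

Let $\mathcal B$ consist of all $b_v$, $b_e$ and $b_e'$, which are distinct. The *pattern* of an edge $e$ is $\{b_v:v\in e\}\cup\{b_e,b_e'\}$, and its sum is $M$.

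No other multiset from $\mathcal B$ sums to $M$. To see this, note that all lengths lie within $0.08\,\Omega$ of $\Omega$, so such a multiset has six members. Suppose that $j$ of them are vertex lengths and $j'$ are primed. Reduction modulo 20 gives $j+2j'=6$.

The remaining equation says that the $j$ vertices, each taken twice, form the same multiset as the vertices of the $6-j$ edges. Thus $2j=4(6-j)$, so $j=4$ and $j'=1$. Every vertex occurs an even number of times in the two edges, so these edges coincide. The multiset is therefore a pattern.

*3) The instance.* Use equal popularities and

$$F=\frac{mM}{2},\quad A=\frac MF=\frac2m,\quad \zeta=F^{-6},\quad L=F^{20},\quad K=(1+2\zeta)L,\quad \Lambda=\frac{(1+\zeta)L}{A}.$$

The construction has polynomial size, and $F\ge M\ge\max\{6000,|\mathcal E|\}$. For edge weights $z$, let $\deg_z(b)$ be the total weight of the edges whose pattern contains $b$. In particular, $\deg_z(b_v)$ is the weighted degree of $v$, and $\deg_z(b_e)=\deg_z(b_e')=z_e$.

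*4) A matching gives a small load.* Take $z$ from Step 1. The numbers $n_b=b\deg_z(b)/2$ are integers, because vertex degrees and edge lengths are even. Their sum is $mM/2=F$. Assign length $b$ to $n_b$ contents.

Each user picks an edge $e$ with probability $z_e/m$. For each $b$ in its pattern, the user stores $b$ packets of a uniformly chosen content of length $b$. A content of length $b$ is then stored with probability $\deg_z(b)/(mn_b)=A/b$. Its number $U$ of transmitters is Poisson with mean $(1+\zeta)L/b$.

If $L\le Ub\le K$, then $B(U)\ge b$ and the content is delivered completely. The Poisson Chernoff bound gives

$$D^*\le2L\exp\Big(-\frac{\zeta^2L}{6M}\Big)\le2F^{20}e^{-F^7/6}\le2^{-F}.$$

*5) A small load gives a matching.* Suppose that $D(\pi)\le1$. Let $c$ be a random placement with law $\pi$, and put $q_i=\mathbb P[c_i>0]$. Each content has expected load at most $F$, so

$$\mathbb EX_i\ge L-F-M\ge(1-\zeta)L.$$

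Its number $U_i$ of transmitters has mean $\nu_i=\Lambda q_i$, and $X_i\le MU_i$ gives $\nu_i\ge L/(2M)$. Define $\ell_i=B(\lceil(1-\zeta)\nu_i\rceil)$.

We always have $X_i\le K$, and $B(U_i)\le\ell_i$ when $U_i\ge(1-\zeta)\nu_i$. Chebyshev's inequality yields

$$\mathbb EX_i\le\Lambda\,\mathbb E\min\{c_i,\ell_i\}+\frac{K}{\zeta^2\nu_i}\le\Lambda\,\mathbb E\min\{c_i,\ell_i\}+\zeta L.$$

Also, $(1-\zeta)\nu_i\ell_i\le K$ by (7). Together these bounds give

$$(1-3\zeta)A\le\mathbb E\min\{c_i,\ell_i\}\le q_i\ell_i\le(1+3\zeta)A. \tag{F.1}$$

In particular, $\ell_i>0$, so $\ell_i\in\mathcal B$. Consider the nonnegative integer

$$Z=M-\sum_ic_i+\sum_i\big|c_i-\ell_i\mathbf 1\{c_i>0\}\big|=M+\sum_i\ell_i\mathbf 1\{c_i>0\}-2\sum_i\min\{c_i,\ell_i\}.$$

By (F.1) and $FA=M$, we have $\mathbb P[Z\ne0]\le\mathbb EZ\le9\zeta M$. When $Z=0$, every positive count $c_i$ equals $\ell_i$, and these counts sum to $M$. By Step 2 they form a pattern. Put

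$$\hat z_e=m\,\mathbb P[Z=0\text{ and the pattern is that of }e],\qquad n_b=|\{i:\ell_i=b\}|.$$

Then $\sum_{i:\ell_i=b}q_i$ differs from $\deg_{\hat z}(b)/m$ by at most $9\zeta MF$. Multiplying by $b/A\le F$ and using (F.1), we obtain

$$\Big|n_b-\frac b2\deg_{\hat z}(b)\Big|\le3\zeta F+9\zeta MF^2\le\omega,\qquad \omega=12F^{-3}. \tag{F.2}$$

Define the integers $z_e=n_{b_e'}-n_{b_e}$. Since $b_e'-b_e=2$, (F.2) gives $|z_e-\hat z_e|\le2\omega$, so $z_e\ge0$. Moreover, $|\sum_ez_e-m|\le2\omega F+9\zeta Mm<1$, so $\sum_ez_e=m$. For each vertex $v$,

$$\Big|n_{b_v}-\frac{b_v}{2}\deg_z(b_v)\Big|\le\omega(1+F^2)<\frac12 .$$

Both terms are multiples of $1/2$, so they are equal. As $b_v$ is odd, $\deg_z(b_v)$ is even. Step 1 now gives a perfect matching, which completes the reduction.

*6) Consequences.* Take $\epsilon=1/(4L)$ in the first guarantee. When a matching exists, either guarantee yields a policy with load at most $1/2$. Otherwise, every policy has load above $1$. Simulating $O(L^2)$ independent requests distinguishes the two cases with bounded error in polynomial time. Either guarantee would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.
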